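\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Hpt}{H_{\mathrm{pt}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}

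\begin{document}
\title{On the Limits of Active Data Collection in\\ Nonlinear Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much active data collection can help when a nonlinear operator is learned from an inexact solver. The target belongs to an \emph{arbitrary} uniformly analytic class, such as a family of Darcy or two-dimensional Navier--Stokes solution maps. The inputs have independent Karhunen--Lo\`eve coefficients, for example uniform or truncated Gaussian ones. For every such class, we determine the optimal convergence exponent when the solver is run at the target accuracy. The exponent is given by a ratio of two entropies, and passive (i.i.d.) sampling attains it. No strategy that selects inputs from a pool or stream of polynomial size does better, however adaptive it is. Synthesized inputs behave differently: for a reproducing kernel Hilbert space of operators, one membership query reaches the accuracy of the solver, while all pool-based strategies need polynomially many calls.
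\end{abstract}

\section{Introduction}

Operator learning replaces a numerical solver for a partial differential equation (PDE) by a surrogate fitted to solved examples. Let $F$ map an input function $v$, such as a coefficient or an initial condition, to the solution $F(v)$. From $n$ solver calls, one builds $\widehat F_n$ and measures its risk $\E_{v\sim\mu}|\widehat F_n(v)-F(v)|^2$ under a test distribution $\mu$. Solver calls are expensive, so it matters whether a careful choice of inputs can beat sampling from $\mu$.

Subedi and Tewari \cite{ST} studied this question for bounded linear operators. They showed that querying the eigenfunctions of the input covariance can give arbitrarily fast rates, and that passive learning fails for certain distributions depending on $n$. They asked what happens for nonlinear operators and suggested reproducing kernel Hilbert spaces (RKHS) of operators as a first case. They also argued that the membership query model, in which the learner synthesizes its inputs, suits PDEs better than selection from a pool or a stream. Empirical work on neural PDE solvers, on the other hand, has used pools \cite{Musekamp}.

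A worst-case bound over a large smoothness ball cannot settle this question. Prior knowledge about a PDE confines $F$ to a much smaller class, typically a nonconvex one, and an active learner might exploit exactly that structure. Metric entropy does not settle it either, because each call returns a whole function. A class of constant operators, for instance, can have very large entropy and still be learned from one call. We therefore need a comparison that holds class by class and accounts for the information in a single output.

\subsection{Our Contribution}

Let $\Ccal$ be a class of operators and $\Scal\subseteq\Ccal$. There are two ways to cover $\Scal$ by operators $G_1,\ldots,G_m$ at scale $s$. We can require, for every $F\in\Scal$, either
\[
\min_{j\le m}\ \E\,|F(v)-G_j(v)|^2\le s^2
\qquad\text{or}\qquad
\E\ \min_{j\le m}|F(v)-G_j(v)|^2\le s^2 .
\]
The least value of $\log m$ in the first case is the metric entropy. We call its counterpart in the second case the \emph{pointwise entropy}. It measures the cost of describing one output when the input is known. Let $s^{-\sigma}$ be the growth rate of the largest ratio of these two entropies over all subclasses, with the second taken at a slightly finer scale (Definition \ref{def:sigma}).

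Our main result, Corollary \ref{cor:main}, says that for every uniformly analytic class the best possible exponent in a risk bound $n^{-\beta}$ is
\[
\beta=2/\sigma ,
\]
\emph{both for passive sampling and for pool-based active learning}. Theorem \ref{thm:upper} gives a passive estimator with this exponent, using a solver that is accurate only in mean square. Theorem \ref{thm:lower} gives the matching lower bound, even if the active learner has the uniformly accurate solver of \cite{ST}. The lower bound covers every adaptive strategy whose queries have polynomially bounded marginal densities with respect to $\mu$. It also covers unrestricted membership queries if the solver error is controlled in $L^q(\mu)$ for some finite $q$.

Neither convexity nor symmetry of $\Ccal$ is assumed. Theorem \ref{thm:analytic} verifies our hypotheses for analytic operators with uniform input coefficients, and with Gaussian inputs conditioned on an event of probability arbitrarily close to one. For polynomial operators, and for entire operators of order less than two, no conditioning is needed.

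The remaining model is unrestricted membership queries with a uniformly accurate solver, which is the model of \cite{ST}. Theorem \ref{thm:mq} shows that it can be stronger by an unbounded amount, already for an RKHS. Thus, for analytic classes, a better exponent requires both synthesizing inputs that a polynomial pool would not contain and trusting the solver on them.

These results concern exponents, with the solver accuracy matched to the target accuracy. They allow constant or subpolynomial gains, and our estimator is not computationally efficient.

\subsection{Related Works}

The closest results are those of Adcock, Dexter and Moraga \cite{ADM1,ADM2}. They prove that i.i.d.\ samples are nearly optimal for balls of infinite-dimensional holomorphic functions. Their lower bounds allow exact data and are sharp up to logarithmic factors, but they concern the whole ball. They leave open whether active learning helps on a subclass that is easier to learn. Our comparison applies to every subclass. Hoang, Wang and Zech \cite{HWZ} determine entropy and minimax rates for holomorphic operator classes under statistical noise. For Lipschitz and $C^k$ balls, no design gives an algebraic rate \cite{KLM,AMP}. The survey \cite{BFN} identifies minimax theory for classes arising from specific PDEs as an open direction.

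For linear operators, Amsel et al.\ \cite{Amsel} ask for a general theory of query complexity and obtain nearly optimal bounds in terms of the cardinality of a matrix family. Musco and Ramesh \cite{MR} nearly determine the complexity of each fixed sparsity pattern. Gallmeier and Otto \cite{GO} learn certain structured operators from Gaussian queries. In scalar regression, the benefits and limits of active sampling are studied in \cite{CWN,CM}, and the role of metric entropy is classical \cite{YB}.

Our proofs borrow several ideas. The estimator combines weighted majority \cite{LW}, lists of possible labels as in multiclass learning \cite{Brukhim}, and a small-ball argument \cite{Mendelson}. Its basic alternative, that an answer either eliminates many candidates or is easy to describe, has a counterpart in \cite{Amsel}. The lower bound combines self-correction of programs \cite{BLR}, hypercontractivity \cite{Nelson}, and Maurey's sampling argument \cite{Pisier}. Deriving polynomial approximations from holomorphy is standard in parametric PDEs \cite{CD}.

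\section{Preliminaries}

\subsection{Notation}

Inputs belong to a Borel set $\Vcal\subseteq L^2(\Xcal)$ with a probability measure $\mu$. Outputs belong to a separable Hilbert space $\Ycal$ with norm $|\cdot|$. An operator is a measurable map $F:\Vcal\to\Ycal$. Write $\norm F_q=(\E_{v\sim\mu}|F(v)|^q)^{1/q}$ and $\norm F_\infty=\sup_{v\in\Vcal}|F(v)|$. Distances between operators refer to $\norm\cdot_2$. Constants $C,c>0$ may change between occurrences and depend on the class, the distribution and fixed exponents.

For a nonempty set $\Scal$ of operators, $H(\Scal,s)$ is the logarithm of the least size of an $s$-cover with centers in $\Scal$. Thus $H(\Scal,s)\le H(\Ccal,s/2)$ whenever $\Scal\subseteq\Ccal$. A Markov kernel $T$ acts by $Tf(v)=\int f(v')\,T(v,dv')$. It preserves $\mu$ if $\E\,Tf=\E f$ for all bounded measurable $f$.

\subsection{Distribution Over Function Space}\label{sec:dist}

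Our general bounds allow any $\mu$. In applications we take
\[
v=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j\varphi_j ,
\]
where $\lambda_j>0$, the $\varphi_j$ are orthonormal, and the $\xi_j$ are independent. We call $\mu$ \emph{Gaussian} if the $\xi_j$ are standard normal. We call it \emph{truncated} if each $\xi_j$ lies in $[-B_j,B_j]$, where $B_j\ge1$ and $\log B_j=o(\log j)$, and has a continuous, positive density on that interval, bounded by a common constant $C_0\ge1$.

Uniform coefficients are one example. Another is the Gaussian law conditioned on $|\xi_j|\le B\sqrt{\log(j+2)}$ for all $j$. The excluded event has probability at most $\sum_j(j+2)^{-B^2/2}$, which tends to zero as $B\to\infty$.

Let $I_\ell=\{j:2^{\ell-1}\le j<2^\ell\}$. We fix a separable Banach space $\Ucal$, continuously embedded in $L^2(\Xcal)$, such that for some $a>0$,
\begin{equation}\label{eq:blocks}
\sup_{|y_j|\le1}\Big\|\sum_{j\in I_\ell}\sqrt{\lambda_j}\,y_j\varphi_j\Big\|_{\Ucal}\le C2^{-a\ell}\qquad(\ell\ge1).
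\end{equation}
If $\lambda_j\le Cj^{-\alpha}$, this holds with $\Ucal=L^2(\Xcal)$ for every $\alpha>1$. It holds with $\Ucal=C(\Xcal)$ if $\Xcal$ is compact, $\alpha>2$, and the $\varphi_j$ are continuous and uniformly bounded.

\subsection{Problem Setting and Goal}

The learner knows $\mu$ and a nonempty class $\Ccal$ of square-integrable operators containing the target $F$. It makes $n$ calls to an oracle $\Ocal:\Vcal\to\Ycal$, which is a measurable map fixed before the interaction. An active learner chooses each input $v_i$ using the previous answers and its own randomness.

\begin{definition}[Reach]
A learner with budget $n$ has reach $\kappa$ if, for every oracle, every $i\le n$ and every Borel set $A$,
\[
\prob(v_i\in A)\le n^\kappa\mu(A).
\]
\end{definition}

Any rule that selects from a pool or stream of at most $n^\kappa$ samples from $\mu$ has reach $\kappa$, by a union bound. So does adaptive importance sampling with densities at most $n^\kappa$. Only marginal laws are restricted, so dependent designs such as antithetic pairs and randomized quasi-Monte Carlo points are included.

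We compare three versions of the minimax risk $\inf_{\text{learner}}\sup_{F\in\Ccal,\,\Ocal}\E\|\widehat F_n-F\|_2^2$:
\begin{center}
\begin{tabular}{lll}
Risk & Data collection & Oracle guarantee\\ \hline
$\Rcal_{\rm iid}(n,\varepsilon)$ & i.i.d.\ samples from $\mu$ & $\norm{\Ocal-F}_2\le\varepsilon$\\
$\Rcal_{\kappa}(n,\varepsilon)$ & any learner of reach $\kappa$ & $\norm{\Ocal-F}_\infty\le\varepsilon$\\
$\Rcal_{{\rm mq},q}(n,\varepsilon)$ & unrestricted membership queries & $\norm{\Ocal-F}_q\le\varepsilon$
\end{tabular}
\end{center}
Here $\kappa\ge0$ and $2\le q\le\infty$. The last two risks are at most the first. We say that an exponent $\beta>0$ is \emph{attainable} for a risk $\Rcal$ if
\[
\Rcal(n,n^{-\beta/2})\le n^{-\beta+o(1)} .
\]
For example, a bound $C(\varepsilon^2+n^{-\beta})$ of the type proved in \cite{ST} makes $\beta$ attainable. Solver error is essential to a theory of arbitrary classes, since one exact real number can encode the target.

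\begin{definition}[Entropy ratio exponent]\label{def:sigma}
The pointwise entropy $\Hpt(\Scal,t)$ is the logarithm of the least $m$ for which there are operators $G_1,\ldots,G_m$, not necessarily in $\Ccal$, with $\E\min_j|F(v)-G_j(v)|^2\le t^2$ for all $F\in\Scal$. Set
\[
\rho_\eta(s)=\sup_{\emptyset\ne\Scal\subseteq\Ccal}\frac{H(\Scal,s)}{1+\Hpt(\Scal,s^{1+\eta})},
\qquad
\sigma=\lim_{\eta\downarrow0}\ \limsup_{s\downarrow0}\frac{\log(1+\rho_\eta(s))}{\log(1/s)} .
\]
\end{definition}

For $s<1$, the ratio $\rho_\eta(s)$ is nonincreasing in $\eta$. The limit in $\eta$ therefore exists and is a supremum.

We use two assumptions. Both pass to subclasses, and both follow from analyticity (Theorem \ref{thm:analytic}).

\begin{assumption}[Polynomial entropy]\label{as:entropy}
For some $p>0$, we have $H(\Ccal,s)\le Cs^{-p}$ for all $s\in(0,1)$.
\end{assumption}

\begin{assumption}[Self-correction]\label{as:correct}
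For every $q\in[2,\infty)$ and $\zeta>0$ there is a constant $C$ with the following property. For each $\tau\in(0,1)$ there are $\mu$-preserving Markov kernels $T_\pm$ and numbers $0\le c_\pm\le C\tau^{-\zeta}$ such that
\[
\norm{T_\pm f}_q\le C\norm f_2\quad(f\in L^2(\mu)),
\qquad
\norm{F-(c_+T_+-c_-T_-)F}_q\le\tau\quad(F\in\Ccal).
\]
\end{assumption}

Assumption \ref{as:entropy} gives $\sigma\le p$. Since $|TD|\le T|D|$, the kernel bound in Assumption \ref{as:correct} also holds for $\Ycal$-valued maps $D$. Taking $\tau=R$ then gives, for every finite $q$ and every $\zeta>0$,
\begin{equation}\label{eq:flat}
\norm{F-G}_q\le C_{q,\zeta}\,R^{-\zeta}\big(R+\norm{F-G}_2\big)
\qquad(F,G\in\Ccal,\ 0<R<1).
\end{equation}

\section{Upper Bounds Under Passive Data Collection}

\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumptions \ref{as:entropy} and \ref{as:correct}, for every $\delta\in(0,1)$ and every $\beta>0$ with $\beta\sigma<2$, there is a constant $C$ such that
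\[
\Rcal_{\rm iid}(n,\varepsilon)\le C\big(\varepsilon^{2-\delta}+n^{-\beta}\big)
\qquad(n\ge1,\ 0\le\varepsilon\le1).
\]
\end{theorem}

In particular, the passive rate is faster than $1/n$ whenever $\sigma<2$, however large the entropy exponent $p$ is.

\subsection{The Estimator}\label{sec:estimator}

Choose $\eta\in(0,1)$ so small that $(1+\eta)(\sigma+\eta)+2\eta<2/\beta$ and $2/(1+\eta)\ge2-\delta$. Define
\[
R_*=\max\{\varepsilon^{1/(1+\eta)},n^{-\beta/2}\},\quad
\bar\rho=R_*^{-(1+\eta)(\sigma+\eta)},\quad
b=\lceil\bar\rho R_*^{-2\eta}\rceil,\quad
L=\lceil2p/\eta\rceil .
\]
The estimator works in stages. A stage receives a radius $R\ge R_*$ and an operator $F_0\in\Ccal$ within distance $R$ of $F$, and aims to halve this distance. Put $\eta_r=6^{-r}\eta$ and $s_r=R^{1+\eta_r}$. Let $\Lcal_0$ be a smallest $s_0$-cover of $\{G\in\Ccal:\norm{G-F_0}_2\le R\}$.

\paragraph{Reduction.} For $r=0,\ldots,L-1$, draw $b$ fresh inputs $v_1,\ldots,v_b$ and set
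\[
\gamma=R^{\eta_r},\qquad u=2s_r/\sqrt\gamma,\qquad h=2+\frac{\log|\Lcal_r|}{\gamma b}.
\]
A candidate $G\in\Lcal_r$ \emph{errs} at $v_i$ if $|G(v_i)-\Ocal(v_i)|>u$. Start with unit weights and multiply a candidate's weight by $e^{-h}$ each time it errs. Let $\pi_i$ be the normalized weights just before sample $i$. Call $G$ \emph{popular at $(i,v)$} if
\[
\pi_i\{G':|G'(v)-G(v)|\le2u\}\ge e^{-h}.
\]
Define
\[
\Scal_i=\big\{G\in\Lcal_r:\mu\{v:G\text{ is not popular at }(i,v)\}\le21\gamma\big\}.
\]
Let $\Lcal_{r+1}$ be a smallest $(s_{r+1}/2)$-cover of $\bigcup_{i\le b}\Scal_i$. If this union is empty, stop and return $F_0$.

\paragraph{Selection.} Draw $b$ fresh inputs and return a minimizer over $G\in\Lcal_L$ of
\[
\frac1b\sum_{i=1}^b\min\{|G(v_i)-\Ocal(v_i)|,R\}.
\]

To initialize, apply selection with a small constant radius $R_0$ to a smallest $R_0^{1+\eta_L}$-cover of $\Ccal$. Then run stages at $R=R_0/2,R_0/4,\ldots$ for as long as $R\ge R_*$.

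\subsection{Sketch of a Proof of Theorem \ref{thm:upper}}

Consider a candidate close to $F$. Whenever it agrees with the oracle and is unpopular, the total weight falls by a factor of about $e^{-h}$. This cannot happen often, so the candidate belongs to some $\Scal_i$.

At a given input, the popular values form at most $e^h$ clusters. Hence $\Scal_i$ has pointwise entropy about $h$, and its metric entropy is at most about $\bar\rho h$. Each round thus divides the \emph{logarithm} of the number of candidates by a power of $1/R_*$. After a constant number of rounds, this logarithm is about $\bar\rho$, and selection succeeds. Appendix \ref{app:upper} gives the full proof.

\subsection{Examples of Operator Classes}

Let $\Ycal^+$ be a Hilbert space continuously embedded in $\Ycal$. Assume that, for some $a'>0$ and every $m$, its unit ball lies within $Cm^{-a'}$ of an $m$-dimensional subspace of $\Ycal$. The usual case is $H^s\subset L^2$ on a torus or a bounded Lipschitz domain, for any $s>0$. Holomorphic maps below act between the complexified spaces.

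\begin{theorem}[Analytic Classes]\label{thm:analytic}
Suppose \eqref{eq:blocks} holds. Assumptions \ref{as:entropy} and \ref{as:correct} hold in each of the following cases.
\begin{enumerate}
\item[(a)] The law $\mu$ is truncated, with support $\Qcal\subseteq\Vcal$, and $\Ccal$ is \emph{uniformly analytic}. That is, there are $r_0,M>0$ such that, for all $F\in\Ccal$ and $v_0\in\Qcal$, some $\Ycal^+$-valued holomorphic map on $\{\norm{z-v_0}_\Ucal<r_0\}$ is bounded by $M$ and agrees with $F$ at the points of $\Qcal$ in this ball.
\item[(b)] The law $\mu$ is Gaussian, $\Vcal=\Ucal$, and there are $M>0$ and $0<\nu<2$ such that every $F\in\Ccal$ has an entire extension with $\norm{F(z)}_{\Ycal^+}\le M\exp(M\norm z_\Ucal^\nu)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:analytic}. Case (b) includes every bounded family of $\Ycal^+$-valued polynomial operators of a given degree. Here are two instances of case (a).

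\subsubsection{Darcy Flow}

Let $F_{A,f}(v)\in H_0^1$ solve $-\nabla\cdot(e^vA\nabla u)=f$ on a bounded Lipschitz domain. The unknown pair $(A,f)$ may range over \emph{any} set on which the measurable symmetric matrices $A$ are uniformly elliptic and bounded and the sources $f$ are bounded in $H^{-1}$. Take $\Ucal=C(\Xcal)$, $\Ycal=L^2$ and $\Ycal^+=H_0^1$. If $\norm{z-v_0}_\Ucal<1$, then $\operatorname{Re}e^z\ge e^{-\norm{v_0}_\Ucal-1}\cos1$. The Lax--Milgram theorem and holomorphy of operator inversion give (a).

\subsubsection{Navier--Stokes Flow}

Suppose $(\theta,v)\mapsto F_\theta(v)\in\Ycal^+$ is real analytic near $\Theta\times\Qcal$, where $\Theta$ is compact in a Banach space. Since $\Qcal$ is compact in $\Ucal$, the family $\{F_\theta:\theta\in\Theta\}$ satisfies (a).

For the Navier--Stokes equations on the two-dimensional torus, the trajectory in $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$ depends analytically on the initial velocity in $L^2$, the force in $L^2(0,T;H^{-1})$, and the positive viscosity. This is the standard application of the analytic implicit function theorem: the equation is polynomial and its linearization is well posed (cf.\ \cite{Kuksin}). The trajectory space embeds in $H^{1/2}$ of space-time. Thus our results apply to the map from initial data to trajectories, with the force and viscosity ranging over any compact set.

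\section{Lower Bounds on Active Learning}

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose Assumptions \ref{as:entropy} and \ref{as:correct} hold. If $\beta$ is attainable for $\Rcal_\kappa$ with some $\kappa<\infty$, or for $\Rcal_{{\rm mq},q}$ with some $q<\infty$, then $\beta\sigma\le2$.
\end{theorem}

Together with Theorem \ref{thm:upper}, this gives our main result.

\begin{corollary}\label{cor:main}
Suppose Assumptions \ref{as:entropy} and \ref{as:correct} hold, as they do for every class in Theorem \ref{thm:analytic}. For $\beta>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\beta$ is attainable by i.i.d.\ sampling with a solver accurate in mean square.
\item[(ii)] $\beta$ is attainable by active learners of some finite reach with a uniformly accurate solver.
\item[(iii)] $\beta$ is attainable by membership queries with a solver accurate in $L^q(\mu)$, for some $q\in[2,\infty)$.
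\item[(iv)] $\beta\sigma\le2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement (i) implies (ii) and (iii), and each of these implies (iv) by Theorem \ref{thm:lower}. Given (iv), apply Theorem \ref{thm:upper} with exponents increasing to $\beta$ and with $\delta$ decreasing to zero.
\end{proof}

To prove Theorem \ref{thm:lower}, we want an oracle with few possible answers at each input. Rounding to a pointwise cover achieves this, but it is accurate only on average, and an active learner can seek out the inputs where it fails. We instead round at several auxiliary inputs and combine the results using Assumption \ref{as:correct}. There are still few possible answers, and the error is now small in any prescribed $L^q$ norm. For large $q$, a learner of finite reach is unlikely to see a failure. The details are in Appendix \ref{app:lower}.

\subsection{Comparison to Membership Queries}

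The restrictions $\kappa<\infty$ and $q<\infty$ cannot be removed simultaneously.

\begin{theorem}[Separation]\label{thm:mq}
Let $\mu$ be Gaussian on $\Vcal=L^2(\Xcal)$, with $\lambda_j\asymp j^{-\alpha}$ and $\alpha>1$, and let $\Ycal$ be infinite dimensional. There is an RKHS of operators whose unit ball satisfies Assumptions \ref{as:entropy} and \ref{as:correct} and for which
\[
\Rcal_{{\rm mq},\infty}(1,\varepsilon)\le C\varepsilon^2
\qquad\text{and}\qquad \sigma=2/\alpha .
\]
Hence one membership query suffices, while no learner of finite reach attains an exponent above $\alpha$.
\end{theorem}

The query is $\sum_j\sqrt{\lambda_j}\varphi_j$. Its coefficients have the typical size, but their signs are aligned. A separation of this kind needs outputs that can carry polynomially much information.

\begin{proposition}\label{prop:small}
Suppose Assumption \ref{as:entropy} holds and $\{F(v):F\in\Ccal,\ v\in\Vcal\}$ can be covered by $\exp(t^{-o(1)})$ balls of radius $t$ as $t\downarrow0$. Then
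\[
\sigma=\limsup_{s\downarrow0}\frac{\log(1+H(\Ccal,s))}{\log(1/s)},
\]
and every $\beta$ attainable for $\Rcal_{{\rm mq},\infty}$ satisfies $\beta\sigma\le2$.
\end{proposition}

This applies when the output consists of finitely many bounded quantities of interest. It also applies when the outputs are periodic functions bounded on a fixed complex strip. For analytic classes with such outputs, \emph{no} data collection strategy improves on the passive exponent. Both statements are proved in Appendix \ref{app:mq}.

\subsection{Finite Smoothness Is Not Enough}

Let $\xi_1$ be uniform on $[-1,1]$. Fix an integer $k\ge2$ and a smooth bump $\phi$, supported in $(1,2)$, with maximum one. Consider the scalar class
\[
F_\theta(v)=\sum_{\ell\ge1}\theta_\ell\,2^{-k\ell}\phi(2^\ell\xi_1),\qquad\theta_\ell\in\{-1,1\}.
\]
It has logarithmic entropy and is bounded in $C^{k-1}$. With constant probability, passive samples miss the bump with $2^\ell\asymp n$, so their risk is at least $cn^{-2k-1}$. A learner of reach $\kappa$ can query each bump with $2^\ell\le cn^\kappa$ at a random point where $\phi\ge1/2$. For large $n$, its risk is at most $C(\varepsilon^2+n^{-\kappa(2k+1)})$. Thus Corollary \ref{cor:main} fails if analyticity is replaced by any finite order of smoothness.

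\section{Discussion and Future Work}

For analytic operator classes, a single entropy ratio determines both the passive and the pool-based exponent. Membership queries can improve that exponent, but only through pointwise accuracy of the solver on inputs that are extremely rare under $\mu$. This supports the choice of query model in \cite{ST}, and it shows that the gains of pool-based methods in this setting are subpolynomial.

Several questions remain. Our argument loses factors $n^{o(1)}$, and we do not know their true size. For unconditioned Gaussian inputs, we have treated only entire operators. We also do not treat solvers that are polynomially more accurate than the desired surrogate. Finally, active selection may make learning computationally easier even when it saves few solver calls.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use the notation of Section \ref{sec:estimator}. The numbers $L,\eta_0,\ldots,\eta_L$ are fixed. We choose $R_0$ so that the finitely many inequalities below that hold for small $R$ hold for all $R\le R_0$. The class has finite diameter by Assumption \ref{as:entropy}. We may therefore assume that $R_*$ is below any given constant, since otherwise a fixed member of $\Ccal$ satisfies the claimed bound. At every stage, $\varepsilon\le R^{1+\eta}\le s_r$.

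\subsection{A Good Candidate Survives Each Round}

Condition on the earlier data, and suppose that $G^*\in\Lcal_r$ satisfies $\norm{G^*-F}_2\le s_r$. We claim that
\begin{equation}\label{eq:survive}
\prob\Big(G^*\notin\bigcup_{i\le b}\Scal_i\Big)\le2e^{-\gamma b/3}.
\end{equation}
Since $\norm{G^*-\Ocal}_2\le2s_r$, Markov's inequality shows that $G^*$ errs with probability at most $\gamma$ on each sample. By Chernoff's inequality, its number of errors $E$ is at most $2\gamma b$, except with probability $e^{-\gamma b/3}$.

If $G^*\notin\Scal_i$, let $U_i$ indicate that $G^*$ is not popular at $(i,v_i)$ and does not err there. If $G^*\in\Scal_i$, put $U_i=1$. The set $\Scal_i$ is determined before $v_i$ is drawn, so $U_i$ has conditional mean at least $20\gamma$. Hence $\sum_iU_i\ge10\gamma b$, except with probability $e^{-5\gamma b/2}$.

Suppose both estimates hold and $G^*$ lies in no $\Scal_i$. When $U_i=1$, every candidate that does not err at $v_i$ has its value within $2u$ of $G^*(v_i)$. These candidates have $\pi_i$-mass below $e^{-h}$. The total weight is therefore multiplied by at most $2e^{-h}\le e^{-h/2}$. It never increases, starts at $|\Lcal_r|$, and ends at no less than $e^{-hE}$. Thus
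\[
5\gamma b\le\frac12\sum_iU_i\le\frac{\log|\Lcal_r|}{h}+E\le3\gamma b ,
\]
a contradiction. This proves \eqref{eq:survive}. Outside that event, $\Lcal_{r+1}$ contains an operator within $s_r+s_{r+1}/2\le s_{r+1}$ of $F$.

\subsection{Bounding the Number of Candidates}

Let $\Scal=\bigcup_i\Scal_i$. For each $i$ and $v$, go through the popular candidates in a fixed order, and keep a value $G(v)$ if it is more than $4u$ from those already kept. The balls of radius $2u$ around the kept values are disjoint, and each carries $\pi_i$-mass at least $e^{-h}$. So at most $e^h$ values are kept.

Take the union over $i$ and add $F_0(v)$. This gives a measurable list of at most $be^h+1$ values. For $G\in\Scal_i$, the distance of $G(v)$ to this list is at most $4u$ where $G$ is popular, and at most $|G(v)-F_0(v)|$ elsewhere. All candidates are within $R$ of $F_0$. By H\"older's inequality and \eqref{eq:flat}, the root mean square distance is at most
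\[
4u+(21\gamma)^{1/4}\norm{G-F_0}_4
\le8R^{1+\eta_r/2}+CR^{1+\eta_r/4-\zeta}
\le R^{1+\eta_r/5},
\]
where $\zeta<\eta_r/20$ and $R$ is small. Therefore
\[
1+\Hpt(\Scal,R^{1+\eta_r/5})\le2+\log b+h .
\]

Choose $\eta'>0$ with $(1+\eta_r/6)(1+\eta')<1+\eta_r/5$. For small $R$, we have $R^{1+\eta_r/5}\le(s_{r+1}/2)^{1+\eta'}$ and $s_{r+1}/2\ge R^{1+\eta}$. Definition \ref{def:sigma} also gives
\[
\rho_{\eta'}(s_{r+1}/2)\le(s_{r+1}/2)^{-(\sigma+\eta)}\le\bar\rho .
\]
Since $\gamma b\ge\bar\rho R_*^{-\eta}$, it follows that
\[
\log|\Lcal_{r+1}|\le\bar\rho\,(2+\log b+h)\le\bar\rho\,(4+\log b)+R_*^\eta\log|\Lcal_r| .
\]
Assumption \ref{as:entropy} gives $\log|\Lcal_0|\le CR_*^{-2p}$. As $\eta L\ge2p$, iteration yields
\begin{equation}\label{eq:last}
\log|\Lcal_L|\le C\bar\rho\log(1/R_*).
\end{equation}

\subsection{Selection}

Put $\psi_G(v)=\min\{|G(v)-\Ocal(v)|,R\}$. A candidate within $s_L$ of $F$ has $\E\psi_G\le2s_L$.

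Now suppose $\norm{G-F}_2>R/2$. By \eqref{eq:flat}, $\norm{G-F}_4\le CR^{-\zeta}\norm{G-F}_2$. The Paley--Zygmund inequality gives $\mu\{|G-F|\ge R/4\}\ge cR^{4\zeta}$. Taking $4\zeta<\eta_L$ and $R$ small, we get
\[
\E\psi_G\ge cR^{1+4\zeta}-\varepsilon>4s_L .
\]
Selection therefore returns an operator within $R/2$ of $F$ whenever all empirical means are within $s_L$ of their expectations. By Hoeffding's inequality, this fails with probability at most
\[
2|\Lcal_L|\exp(-2bR^{2\eta_L})\le2\exp(-R_*^{-\eta}).
\]
Here we used \eqref{eq:last} and $bR^{2\eta_L}\ge\bar\rho R_*^{-\eta}$. This argument does not involve $F_0$. It therefore also covers the initialization, whose candidate set has constant size.

\subsection{Combining the Stages}

There are $O(\log(1/R_*))$ stages, each using $(L+1)b$ samples. By the choice of $\eta$, the total is at most $R_*^{-2/\beta}\le n$ when $R_*$ is small. The probability of any failure is at most
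\[
C\log(1/R_*)\exp(-R_*^{-\eta}/3)\le CR_*^2 .
\]
Without a failure, the final error is at most $R_*$. The output always belongs to $\Ccal$, which has finite diameter. The risk is thus at most $CR_*^2\le C(\varepsilon^{2-\delta}+n^{-\beta})$. \qed

\section{Proof of Theorem \ref{thm:analytic}}\label{app:analytic}

We use three standard inequalities. Let $q\ge2$.
\begin{enumerate}
\item[(F1)] A polynomial $P$ of degree $m$ satisfies $\sup_{[-1,1]}|P|\le(8/|E|)^m\sup_E|P|$ for every $E\subseteq[-1,1]$ of Lebesgue measure $|E|>0$ (Remez; see \cite{BE}).
\item[(F2)] If $c$ is constant and $g$ has mean zero, then $\norm{c+g}_q^2\le c^2+(q-1)\norm g_q^2$ (see \cite{RX}).
\item[(F3)] For Gaussian $\mu$, the kernel $T_\omega f(v)=\E_{v'\sim\mu}f(\omega v+\sqrt{1-\omega^2}\,v')$ is a contraction from $L^2$ to $L^q$ when $0\le\omega\le(q-1)^{-1/2}$ \cite{Nelson}. It preserves $\mu$ and multiplies Hermite polynomials of degree $k$ by $\omega^k$.
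\end{enumerate}

\subsection{Weighted Polynomial Approximation}

Write $v^{(\ell)}$ for the part of the expansion of $v$ indexed by $I_\ell$. Give every variable in this block an integer weight $w_\ell\ge1$. The weighted degree of a monomial is the sum of the weights of its factors. Fix $z_0>1$, and assume one of the following:
\begin{equation}\label{eq:weights}
w_\ell=o(\ell),\qquad\text{or}\qquad w_\ell=\ell\ \text{ and }\ z_0<2^a .
\end{equation}

In case (a), conditions \eqref{eq:blocks} and \eqref{eq:weights} and the bound on $B_j$ give $\sum_\ell z_0^{w_\ell}\sup_{v\in\Qcal}\|v^{(\ell)}\|_\Ucal<\infty$. Subdivide the ranges of finitely many coordinates into short intervals. This partitions $\Qcal$ into finitely many product cells of positive probability. We can arrange that any $v,v_0$ in one cell satisfy
\[
\sum_\ell z_0^{w_\ell}\|v^{(\ell)}-v_0^{(\ell)}\|_\Ucal\le r_0/2 .
\]
We also make the intervals so short that each subdivided density varies by a factor of at most two on each of them. Fix a point $v_0$ in every cell. In case (b), use one cell and $v_0=0$.

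For $F\in\Ccal$, consider the holomorphic function
\[
g_v(z)=F\Big(v_0+\sum_\ell z^{w_\ell}\big(v^{(\ell)}-v_0^{(\ell)}\big)\Big),\qquad|z|<z_0 .
\]
It satisfies $g_v(1)=F(v)$. In case (a), it is uniformly bounded. In case (b), it is bounded by $C\exp(MS(v)^\nu)$, where $S(v)=\sum_\ell z_0^{w_\ell}\|v^{(\ell)}\|_\Ucal$. By \eqref{eq:blocks} and \eqref{eq:weights}, $S$ is an almost surely finite seminorm of a Gaussian vector. Fernique's theorem and $\nu<2$ show that this bound has all moments.

Let $P_D(v)$ be the sum of the Taylor coefficients of $g_v$ at zero up to order $D$. Cauchy's estimates give, for every finite $q$,
\begin{equation}\label{eq:taylor}
\norm{F-P_D}_q\le Cz_0^{-D},
\end{equation}
with $C$ independent of $F$ and $D$. On each cell, $P_D$ is an $L^q$ limit of polynomials in finitely many $\xi_j$ of weighted degree at most $D$. To see this, keep finitely many blocks in the definition of $g_v$ and apply dominated convergence to Cauchy's formula.

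\subsection{Polynomial Entropy}

Take $w_\ell=\ell$ and $1<z_0<2^a$. There are at most $4^k$ monomials of weighted degree $k$. Indeed, there are at most $2^k$ ordered decompositions $k=\ell_1+\cdots+\ell_i$, and each allows at most $2^k$ choices of variables.

The functions in $\Ccal$ are uniformly bounded in $L^2(\mu;\Ycal^+)$. Projecting their outputs onto a suitable $m$-dimensional subspace therefore costs at most $Cm^{-a'}$. By \eqref{eq:taylor}, $\Ccal$ lies within $C(z_0^{-D}+m^{-a'})$ of a bounded subset of a space of dimension at most $Cm4^D$. Choose $D=O(\log(2/s))$ and $m=O(s^{-1/a'})$ to make this error at most $s/4$. The volumetric covering bound now gives Assumption \ref{as:entropy}.

\subsection{Constructing the Kernels}

Fix $q$ and $\zeta$. We construct $\mu$-preserving kernels $T_\omega$, for $0\le\omega\le\omega_0$, that are uniformly bounded from $L^2$ to $L^q$. On each cell, they will multiply the orthogonal product polynomials of weighted degree $k$ by $\omega^k$. The number $\omega_0\in(0,1]$ will not depend on $z_0$. In case (b), take $w_\ell=1$ and use (F3).

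In case (a), take $w_\ell=1+\lceil\log_2\max_{j\in I_\ell}B_j\rceil$, which is $o(\ell)$. Condition on a cell and rescale the range of $\xi_j$ to $[-1,1]$. Its density is at most $\Delta_j=C_0B_j$. For a subdivided coordinate, this holds because the rescaled density is at most one.

Let $p_{j,m}$ be the orthonormal polynomials for this density. The set where $|p_{j,m}|\le2$ has probability at least $3/4$, and hence Lebesgue measure at least $3/(4\Delta_j)$. By (F1), $\sup|p_{j,m}|\le(22\Delta_j)^m$ for $m\ge1$. For $j\in I_\ell$, define
\[
k_{j,\omega}(x,y)=1+\sum_{m\ge1}\omega^{mw_\ell}p_{j,m}(x)p_{j,m}(y).
\]
Since $\Delta_j\le C_02^{w_\ell}$, there is $\omega_0>0$, depending only on $q$ and $C_0$, such that
\[
|k_{j,\omega}-1|\le(q-1)^{-1/2}\le1\qquad(0\le\omega\le\omega_0).
\]
Thus $k_{j,\omega}$ is the density of a symmetric Markov kernel with respect to the conditional law of $\xi_j$. It maps $f$ to $\E f+g$, where $\E g=0$ and $\sup|g|\le(q-1)^{-1/2}\norm{f-\E f}_2$. By (F2), it is a contraction from $L^2$ to $L^q$.

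Let $T_\omega$ apply these kernels independently to all coordinates, staying within the cell. Minkowski's integral inequality shows that finite products are again contractions from $L^2$ to $L^q$. The infinite product is one too, since functions of finitely many coordinates are dense in $L^2$ and the kernel preserves the measure. If $p_{\min}$ is the least probability of a cell, then
\[
\norm{T_\omega f}_q\le p_{\min}^{-1/2}\norm f_2 .
\]
The action on product polynomials follows from the definition. For inputs outside $\Qcal$, put $T_\omega(v,\cdot)=\mu$.

\subsection{Extrapolating to the Identity}

For $D\ge1$, let $x_i=i\omega_0/D$ for $0\le i\le D$. Let $c_i$ be the value at $1$ of the $i$th Lagrange polynomial for these nodes. Then $\sum_ic_ix_i^k=1$ for $0\le k\le D$, and
\[
\sum_i|c_i|\le\sum_{i=0}^D\frac{(D/\omega_0)^D}{i!\,(D-i)!}\le A^D,\qquad A=2e/\omega_0 .
\]
The operator $T=\sum_ic_iT_{x_i}$ therefore fixes every piecewise polynomial of weighted degree at most $D$, and hence fixes $P_D$. Each $T_{x_i}$ is a contraction on $L^q$, so \eqref{eq:taylor} gives
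\[
\norm{F-TF}_q\le(1+A^D)\norm{F-P_D}_q\le C(A/z_0)^D .
\]
Since $A$ does not depend on $z_0$, we may take $z_0=A^{1+1/\zeta}$. Let $D\ge1$ be the least integer that makes the last bound at most $\tau$. Then $A^D\le C\tau^{-\zeta}$. Grouping the positive and negative coefficients writes $T=c_+T_+-c_-T_-$, where $T_\pm$ are mixtures of the $T_{x_i}$. This proves Assumption \ref{as:correct}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:count}
Let $\Omega$ be finite, and let $(\Ocal_G)_{G\in\Omega}$ be oracles that take at most $m$ distinct values at each input. If a learner making $n$ calls identifies a uniformly chosen $G$ with probability at least $1/2$, then $|\Omega|\le2m^n$.
\end{lemma}

\begin{proof}
Once its randomness is fixed, the learner is a decision tree with at most $m^n$ leaves. It is therefore correct on at most $m^n$ members of $\Omega$.
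\end{proof}

\subsection{An Accurate Oracle with Few Answers}

\begin{lemma}\label{lem:oracle}
Fix $\eta\in(0,1)$ and $q\in[2,\infty)$. The following holds for all sufficiently small $R$. Let $\Omega\subseteq\Ccal$ be finite and within distance $R$ of some $F_0\in\Ccal$, and suppose $\Hpt(\Omega,R^{1+\eta})\le h$. Put $k=\lceil R^{-2\eta}\rceil$. Then there are operators $(\widetilde G)_{G\in\Omega}$ that take at most $(e^h+1)^{2k}$ distinct values at each input and satisfy
\begin{equation}\label{eq:oracle}
\frac1{|\Omega|}\sum_{G\in\Omega}\|\widetilde G-G\|_q^q\le R^{q(1+\eta/2)} .
\end{equation}
\end{lemma}

\begin{proof}
Add $F_0$ to an optimal pointwise cover of $\Omega$. Write $D_G=G-F_0$. Let $F_0(v)+Q_G(v)$ be the value in this cover nearest to $G(v)$, with ties broken by index. Then
\[
\norm{D_G-Q_G}_2\le R^{1+\eta},\qquad|Q_G(v)|\le2|D_G(v)| .
\]
Take $\zeta=\eta/10$. By \eqref{eq:flat}, $\norm{Q_G}_q\le CR^{1-\zeta}$. Apply Assumption \ref{as:correct} with $\tau=R^2$, and put $T=c_+T_+-c_-T_-$. Then $c_\pm\le CR^{-2\zeta}$, and
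\begin{equation}\label{eq:bias}
\norm{D_G-TQ_G}_q\le\norm{D_G-TD_G}_q+\norm{T(D_G-Q_G)}_q\le2R^2+CR^{1+\eta-2\zeta}.
\end{equation}

Since $\Vcal$ is a standard Borel space, there are measurable maps $\Psi_\pm$ such that $\Psi_\pm(v,Z)$ has law $T_\pm(v,\cdot)$ when $Z$ is uniform on $[0,1]$. Draw independent uniform variables $Z_1,\ldots,Z_k$. Use the same variables for all $G$ and $v$, and define
\[
\widetilde G(v)=F_0(v)+\frac1k\sum_{i=1}^k\Big[c_+Q_G\big(\Psi_+(v,Z_i)\big)-c_-Q_G\big(\Psi_-(v,Z_i)\big)\Big].
\]
For fixed $v$ and $(Z_i)$, this value is determined by $Q_G$ at $2k$ inputs that do not depend on $G$. It therefore has at most $(e^h+1)^{2k}$ possibilities.

The mean of $\widetilde G$ over $(Z_i)$ is $F_0+TQ_G$. For i.i.d.\ Hilbert-valued variables $X_i$, the Marcinkiewicz--Zygmund inequality states that
\[
\Big\|\frac1k\sum_{i=1}^k(X_i-\E X_i)\Big\|_{L^q}\le C_qk^{-1/2}\norm{X_1}_{L^q}.
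\]
Apply it for each $v$ and integrate, using that $T_\pm$ preserve $\mu$. This gives
\[
\big(\E_Z\|\widetilde G-F_0-TQ_G\|_q^q\big)^{1/q}\le Ck^{-1/2}(c_++c_-)\norm{Q_G}_q\le CR^{1+\eta-3\zeta}.
\]
Together with \eqref{eq:bias}, this proves \eqref{eq:oracle} in expectation over $(Z_i)$ when $R$ is small. Fix a realization for which it holds.
\end{proof}

\subsection{Bounding Local Packings}

Suppose $\beta$ is attainable in one of the two models, and fix $\eta\in(0,1)$. Let $\Omega$ be as in Lemma \ref{lem:oracle}, with pairwise distances greater than $R/2$. Set
\[
n=\big\lfloor R^{-(2+\eta/2)/\beta}\big\rfloor,\qquad\varepsilon=n^{-\beta/2}\ge R^{1+\eta/4}.
\]
By attainability, some learner has risk at most $R^{2+\eta/2-o(1)}=o(R^2)$. For small $R$ and any admissible oracle, its error is at most $R/4$ with probability at least $3/4$. Rounding its output to $\Omega$ then identifies the target. We show that it identifies a uniform $G\in\Omega$ with probability at least $1/2$ when its oracle is $\widetilde G$.

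\emph{Membership queries with $q<\infty$.} Apply Lemma \ref{lem:oracle} with this $q$. By \eqref{eq:oracle}, the fraction of $G$ with $\|\widetilde G-G\|_q>\varepsilon$ is at most $R^{q\eta/4}\le1/4$. For the other targets, $\widetilde G$ is admissible, and the claim follows.

\emph{Reach $\kappa<\infty$.} Apply Lemma \ref{lem:oracle} with $q$ so large that
\[
q\eta/4>(1+\kappa)(2+\eta/2)/\beta .
\]
Let $A_G=\{v:|\widetilde G(v)-G(v)|>\varepsilon\}$. By \eqref{eq:oracle}, the average of $\mu(A_G)$ is at most $R^{q\eta/4}$. Let $\Ocal_G$ equal $G$ on $A_G$ and $\widetilde G$ elsewhere. This oracle is uniformly $\varepsilon$-accurate. For uniform $G$, the run with $\Ocal_G$ queries a point of $A_G$ with probability at most $n^{1+\kappa}R^{q\eta/4}$, which is below $1/4$ for small $R$. Otherwise it coincides with the run with $\widetilde G$ that uses the same randomness. The claim follows again.

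In both cases, Lemma \ref{lem:count} gives a constant $R_1>0$ such that, for all $R\le R_1$,
\begin{equation}\label{eq:local}
\log|\Omega|\le\log2+2kn\log(e^h+1)\le C(1+h)R^{-\chi},
\qquad\chi=\frac{2+\eta/2}{\beta}+2\eta .
\end{equation}
Neither $C$ nor $R_1$ depends on $\Omega$, $F_0$ or $h$.

\subsection{From Local to Global Entropy}

Let $\Scal\subseteq\Ccal$ be nonempty, let $s\le R_1/2$, and put $h=\Hpt(\Scal,s^{1+\eta})$. For $s\le R\le R_1$, every subset of $\Scal$ has pointwise entropy at most $h$ at scale $R^{1+\eta}$. Take a smallest $R$-cover of $\Scal$. In each of its balls, choose a maximal subset of $\Scal$ with pairwise distances greater than $R/2$. These subsets together form an $(R/2)$-cover, so \eqref{eq:local} gives
\[
H(\Scal,R/2)\le H(\Scal,R)+C(1+h)R^{-\chi}.
\]
Sum this over $R=2s,4s,\ldots$ up to the last value not exceeding $R_1$. At that value, $H(\Scal,R)\le H(\Ccal,R_1/4)\le C$. We obtain $H(\Scal,s)\le C(1+h)s^{-\chi}$, and therefore $\rho_\eta(s)\le Cs^{-\chi}$. Letting $s\downarrow0$ and then $\eta\downarrow0$ proves that $\sigma\le2/\beta$. \qed

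\section{Proofs for Membership Queries}\label{app:mq}

\subsection{Proof of Theorem \ref{thm:mq}}

Let $e_0,e_1,\ldots$ be orthonormal in $\Ycal$, and put $N_\ell=|I_\ell|$. For $\theta\in\ell^2$, define
\[
F_\theta(v)=\Big(\sum_{j\ge1}\theta_j\inner v{\varphi_j}\Big)e_0+\sum_{\ell\ge1}m_\ell(v)\sum_{j\in I_\ell}\theta_je_j,
\qquad
m_\ell(v)=\frac1{N_\ell}\sum_{j\in I_\ell}\inner v{\varphi_j}.
\]
The map $\theta\mapsto F_\theta$ is linear and injective, and each evaluation is bounded in $\theta$. Its image, with the norm of $\ell^2$, is thus an RKHS. Let $\Ccal$ be its unit ball. Since $\E\,m_\ell(v)^2\asymp N_\ell^{-\alpha-1}$,
\begin{equation}\label{eq:ellipsoid}
\norm{F_\theta}_2^2\asymp\sum_jj^{-\alpha}\theta_j^2 .
\end{equation}
Discarding the coordinates beyond $Cs^{-2/\alpha}$ gives $H(\Ccal,s)\le Cs^{-2/\alpha}\log(2/s)$. Hence Assumption \ref{as:entropy} holds and $\sigma\le2/\alpha$. Assumption \ref{as:correct} follows from (F3), because $F_\theta=\omega^{-1}T_\omega F_\theta$.

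Let $v^*=\sum_j\sqrt{\lambda_j}\varphi_j$. Then $m_\ell(v^*)^2\asymp N_\ell^{-\alpha}$, so \eqref{eq:ellipsoid} gives $\norm{F_\theta}_2\le C|F_\theta(v^*)|$ for all $\theta\in\ell^2$. Query $v^*$, and let $\widehat\theta$ have minimal norm subject to $|F_{\widehat\theta}(v^*)-\Ocal(v^*)|\le\varepsilon$. The true $\theta$ is feasible. Hence $\|F_{\widehat\theta}-F_\theta\|_2\le2C\varepsilon$, which proves the first claim.

For the lower bound on $\sigma$, let $\Scal$ consist of the members of $\Ccal$ with $\theta$ supported in $I_\ell$. Write $N=N_\ell$. By \eqref{eq:ellipsoid} and a volume comparison, $H(\Scal,s)\ge N$ at $s=cN^{-\alpha/2}$.

Put $t=N^{-(\alpha+1)/2}$. For $F_\theta\in\Scal$, the output component orthogonal to $e_0$ has root mean square at most $Ct$. The coefficient $X$ of $e_0$ is a centered Gaussian with variance at most $CNt^2$. Its distance to $\{it:i\in\mathbb Z,\ |i|\le N\}$ is at most $t+X^2/(Nt)$, which also has root mean square at most $Ct$. Therefore
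\[
\Hpt(\Scal,Ct)\le\log(2N+1).
\]
If $\eta<1/\alpha$, then $Ct\le s^{1+\eta}$ for large $N$. Thus $\rho_\eta(s)\ge N/(1+\log(2N+1))$, and $\sigma\ge2/\alpha$. The statement about finite reach follows from Theorem \ref{thm:lower}. \qed

\subsection{Proof of Proposition \ref{prop:small}}

Let $p_0$ denote the limit superior in the statement. The inequality $H(\Scal,s)\le H(\Ccal,s/2)$ gives $\sigma\le p_0$. Using the centers of the output cover as constant operators gives $\Hpt(\Ccal,t)\le t^{-o(1)}$. Taking $\Scal=\Ccal$ then gives $\sigma\ge p_0$.

Suppose $\beta$ is attainable for $\Rcal_{{\rm mq},\infty}$, and fix $\eta>0$. Let $\Omega\subseteq\Ccal$ be maximal with pairwise distances greater than $s$, and put $n=\lceil s^{-2(1+\eta)/\beta}\rceil$. Rounding to an output cover of radius $n^{-\beta/2}$ gives admissible oracles with at most $\exp(n^{o(1)})$ possible answers. The attainable risk is $o(s^2)$, so Lemma \ref{lem:count} yields
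\[
H(\Ccal,s)\le\log|\Omega|\le n^{1+o(1)} .
\]
Hence $p_0\le2(1+\eta)/\beta$. Letting $\eta\downarrow0$ completes the proof. \qed

\end{document}
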